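# Norm-Limited SPSA Without a Boundedness Assumption: An Order-Sharp Stability Threshold under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies simultaneous perturbation stochastic approximation (SPSA) in which each element of the update is limited to size $d$. The known convergence theorem assumes that the iterates stay bounded and keep returning to a domain of attraction. We replace these assumptions by conditions on the objective function. First, let $J$ be coercive on $\mathbf R^n$, with $\|\nabla^2J\|\le L_0+L\|\nabla J\|$ and gradient bounded away from zero at infinity. For the usual diminishing gains, we prove that $ndL\le1$ makes the iterates almost surely bounded from every initial point, and convergent if $J$ has a single stationary point. Next, we prove that the order $1/(nL)$ is optimal. If $n\ge2$ and $ndL$ exceeds an absolute constant, then for some such $J$ with a single stationary point, the algorithm with power-law gains diverges from suitable initial points with probability arbitrarily close to one. Finally, if the measurement points are randomized on an $\ell_1$-sphere and the gains satisfy one more summability condition, every $d$ gives convergence for every real-valued convex function that has a minimizer.

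**Keywords:** simultaneous perturbation stochastic approximation, saturation, stability, generalized smoothness

## 1 Introduction

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes a function $J:\mathbf R^n\to\mathbf R$ from two measurements per iteration, whatever the dimension. Its update is proportional to the measured difference, so a rapidly growing $J$ can make it unstable. A simple remedy, proposed in [2], is the iteration

$$x_{k+1}=x_k-\delta(a_kg_k),$$

where $g_k$ is the SPSA gradient estimate, $a_k$ is the gain, and $\delta$ limits each element to $[-d,d]$.

Tanaka, Azuma, and Sugie [3] gave an almost-sure convergence theorem for this algorithm. However, their theorem assumes that the iterates are bounded and return infinitely often to a compact part of the domain of attraction. It therefore does not tell us whether the saturation stabilizes the algorithm, or how to choose $d$.

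Stability of related methods has been obtained by resetting the iterates at expanding bounds [4], or for globally Lipschitz gradients [5,6]. For faster growth, the usual assumption is the generalized smoothness $\|\nabla^2J\|\le L_0+L\|\nabla J\|$, introduced for clipped gradient descent in [7]. Complexity bounds for clipped, normalized, and adaptive zeroth-order methods under this assumption are given in [8–10]. For convex functions of arbitrary growth, clipping is analyzed in [11] with subgradient samples and mini-batches. Zeroth-order methods for non-Lipschitz functions are analyzed in [12] under polynomial growth, and in [13] with step sizes adapted to a growth bound. To our knowledge, these works do not determine how large the limit $d$ can be.

In this paper, we determine it up to an absolute constant.

- Theorem 1 gives global stability of the unchanged algorithm for $d\le1/(nL)$, under conditions on $J$ at infinity and with no assumption on the trajectory. It allows monotone transformations of arbitrary growth, and biased noise that is independent of the current perturbation.
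- Theorem 2 shows that stability can fail for $d\ge C_*/(nL)$ and $n\ge2$, even when the gradient flow is globally asymptotically stable. For gradient descent, a Euclidean step of order $1/L$ is safe [7], which would suggest $d\asymp1/(\sqrt nL)$. SPSA needs a further factor $\sqrt n$.
- Theorem 3 removes every restriction on $d$, smoothness, and growth for convex functions with a minimizer. The price is a change of the measurement points and a summability condition on the gains.

The key ideas are (a) a correlation inequality between the length of a saturated step and its rate of descent, (b) an objective function on which saturated steps act as a ratchet, and (c) a Poincaré inequality applied after the saturation.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and maximum norms, and $t_+:=\max(t,0)$. The signum function acts elementwise. A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. A *stationary value* is the value of $J$ at a zero of $\nabla J$. The letter $C$ denotes deterministic constants that do not depend on $k$.

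## 2 SPSA with Norm-Limited Update Vector [3]

### 2.1 Algorithm

The gradient estimate is

$$g_k:=\frac{J(x_k+c_kr_k)-J(x_k-c_kr_k)+v_k}{2c_k}\,r_k,$$

where $r_k\in\{-1,1\}^n$ equals its own elementwise inverse and $v_k$ is the error in the measured difference. In [3], $v_k=0$. Put

$$D_k(y):=\frac{J(x_k+c_ky)-J(x_k-c_ky)}{2c_k},\qquad \varepsilon_k:=\frac{a_kv_k}{2c_k},$$

and $\operatorname{sat}(t):=\operatorname{sgn}(t)\min(|t|,d)$. All elements of $g_k$ have the same magnitude, so the algorithm is

$$x_{k+1}=x_k-\sigma_kr_k,\qquad \sigma_k:=\operatorname{sat}\big(a_kD_k(r_k)+\varepsilon_k\big). \tag{1}$$

We use the following assumptions.

**(A1)** The gains $a_k,c_k>0$ are deterministic, $\sum a_k=\infty$, $\sum a_k^2<\infty$, and $c_k\to0$.

**(A2)** The vector $r_k$ is uniform on $\{-1,1\}^n$ and independent of the $\sigma$-field $\mathcal F_k$ generated by $r_0,\dots,r_{k-1},v_0,\dots,v_k$.

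**(A3)** $\sum\varepsilon_k^2<\infty$ w.p.1.

We write $\mathbb E_k$ for the expectation given $\mathcal F_k$. The noise need not be centered. Condition (A3) holds if $\sup_k\mathbb E|v_k|^p<\infty$ and $\sum(a_k/c_k)^p<\infty$ for some $p\in(1,2]$. The use of an independent perturbation to cancel arbitrary noise is known from the work of Granichin; see [14].

### 2.2 Known Result and Its Limitation

Theorem 1 of [3] concludes $x_k\to x^*$ w.p.1 from six conditions:

- (C1) bounds on third derivatives and on second moments of the measurements;
- (C2) boundedness of the iterates;
- (C3) asymptotic stability of $x^*$ for $\dot\xi=-\nabla J(\xi)$;
- (C4) infinitely many visits to a compact subset of the domain of attraction;
- (C5) gain conditions, including $\sum a_k^2/c_k^2<\infty$;
- (C6) Bernoulli perturbations.

In that setting, (C5) and (C6) imply (A1)–(A3). Conditions (C1), (C2), and (C4) concern the random trajectory, and they remain to be verified even when $J$ is known.

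**Example 1.** For $J(x)=\|x-\mathbf 1\|^6$, where $\mathbf 1$ is the all-ones vector, the simulations in [3] show that standard SPSA fails and that (1) succeeds. Conditions (C2) and (C4) are not established there for this function. □

## 3 Global Convergence and the Admissible Update Limit

### 3.1 Convergence for $ndL\le1$

**Theorem 1.** *Consider (1) under (A1)–(A3), with $J$ continuously differentiable. Let $L\ge0$ satisfy*

$$ndL\le1, \tag{2}$$

*and assume one of the following conditions.*

**(B1)** *$J$ is $C^2$ and coercive, and $\|\nabla^2J\|\le L_0+L\|\nabla J\|$ outside some ball, for some $L_0\ge0$. Moreover, $\liminf_{\|x\|\to\infty}\|\nabla J(x)\|>0$ or $\sum a_kc_k^2<\infty$.*

**(B2)** *There are a nondecreasing $\varphi:\mathbf R\to\mathbf R$ and a coercive $C^2$ function $V$ such that, outside some ball, $J=\varphi\circ V$ and $\|\nabla^2V\|\le L\|\nabla V\|$.*

*Then, for every $x_0$, w.p.1 the iterates are bounded and the saturation acts only finitely often. If the set of stationary values has empty interior, then $J(x_k)$ converges and $\nabla J(x_k)\to0$ w.p.1. In particular, if $x^*$ is the only stationary point, then $x_k\to x^*$ w.p.1.*

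**Proof:** Set $V:=J$ under (B1), and $L_0:=0$ under (B2). By adding a constant to $V$ and enlarging $L$, we may assume $V\ge1$ and $L=1/(nd)$. Define

$$\psi_k(t):=\tfrac12\big(\operatorname{sat}(t+\varepsilon_k)+\operatorname{sat}(t-\varepsilon_k)\big),\qquad G_k(y):=\psi_k(a_kD_k(y)).$$

The function $\psi_k$ is odd, nondecreasing, 1-Lipschitz, and bounded by $d$. We prove three facts.

(i) $\mathbb E_k[\sigma_kr_k]=\mathbb E_k[G_k(r_k)r_k]$ and $\mathbb E_k\sigma_k^2\le\mathbb E_kG_k(r_k)^2+\varepsilon_k^2$.

(ii) There are deterministic $K$, $R$, and a summable sequence $\beta_k\ge0$ such that, whenever $k\ge K$ and $\|x_k\|\ge R$,

$$\mathbb E_kV(x_{k+1})\le(1+C\varepsilon_k^2)V(x_k)+\beta_k.$$

(iii) $\sup_k\|x_k\|<\infty$ w.p.1.

Since $J$ is bounded below, the other conclusions follow from (iii) by Appendix A.

*(i)* The function $\operatorname{sat}(t+\varepsilon_k)-\psi_k(t)$ is even and bounded by $|\varepsilon_k|$. Since $D_k$ is odd, $\sigma_k$ is the sum of the odd function $G_k(r_k)$ and an even function of $r_k$ bounded by $|\varepsilon_k|$. The symmetry of $r_k$ gives (i).

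*(ii)* We drop the index $k$, and all expectations in this step are conditional on $\mathcal F_k$. Choose $K$ so that $c\le d$. Choose $R$ so that the ball of radius $d\sqrt n$ about $x$ avoids the exceptional ball. Put $\gamma:=\|\nabla V(x)\|$ and $\Gamma:=L_0+L\gamma$.

For $\|h\|\le d\sqrt n$, Gronwall's inequality gives $\|\nabla V(x+h)-\nabla V(x)\|\le\Gamma(e^{L\|h\|}-1)/L$. We integrate this and use $L\|h\|\le1/\sqrt n$ and the monotonicity of $(e^t-1-t)/t^2$. The result is the usual descent estimate (cf. [7]):

$$|V(x+h)-V(x)-\nabla V(x)^\top h|\le\theta\Gamma\|h\|^2,\qquad \theta:=n\big(e^{1/\sqrt n}-1-1/\sqrt n\big). \tag{3}$$

Here $\theta=e-2$ for $n=1$, and $\theta<0.65$ for $n\ge2$. If $\gamma>0$, the choice $h=-d\nabla V(x)/\gamma$ gives $(1-\theta)d\gamma\le V(x)+\theta L_0d^2$. Hence, in all cases,

$$\Gamma\le CV(x). \tag{4}$$

Let $T:=\nabla V(x)^\top r$, $G:=G(r)$, and $\omega:=\theta nc\Gamma$. The sharp Khintchine inequality [15] states that $\mathbb E|T|\ge\kappa\gamma$ with $\kappa=1/\sqrt2$. For $n=1$ we take $\kappa=1$. Thus $\kappa>\theta$ for every $n$. By (3),

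$$|V(x\pm cr)-V(x)\mp cT|\le c\omega. \tag{5}$$

In particular, $GT\ge0$ if $|T|>\omega$. So we always have $GT\ge|G||T|-2\omega|G|$.

Let $r'$ be an independent copy of $r$, with corresponding values $T'$ and $G'$. If $|T|\ge|T'|+2\omega$, then by (5) the interval with endpoints $V(x\pm cr)$ contains the interval with endpoints $V(x\pm cr')$. Since $J$ is a nondecreasing function of $V$ at these points, this implies $|G|\ge|G'|$. The same holds with $r$ and $r'$ exchanged, and therefore

$$(|G|-|G'|)(|T|-|T'|)\ge-2\omega(|G|+|G'|).$$

Taking expectations gives $\mathbb E[|G||T|]\ge(\mathbb E|T|-2\omega)\mathbb E|G|$. Consequently,

$$\mathbb E[GT]\ge(\kappa\gamma-4\omega)\,\mathbb E|G|. \tag{6}$$

We have $nLG^2\le|G|$ because $|G|\le d$. Under (B1), (5) also gives $|G|\le a(\sqrt n\gamma+\omega)$. So (i), (3), and (6) yield, under either condition,

$$\mathbb EV(x-\sigma r)-V(x)\le-\Big[(\kappa-\theta)\gamma-4\omega-\theta nL_0a(\sqrt n\gamma+\omega)\Big]\mathbb E|G|+\theta n\Gamma\varepsilon^2. \tag{7}$$

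Since $a_k,c_k\to0$, we can increase $K$ so that the bracket is at least

$$\tfrac12(\kappa-\theta)\gamma-5\theta nL_0c.$$

This is nonnegative under (B2). It is also nonnegative for large $K$ and $R$ under (B1) with $\liminf\|\nabla J\|>0$. In these cases take $\beta_k=0$. In the remaining case it is negative only if $\gamma\le Cc$. Then $|G|\le Cac$, and the first term on the right of (7) is at most $\beta_k:=Ca_kc_k^2$. Together with (4), this proves (ii).

*(iii)* Take $M>\max_{\|x\|\le R}V(x)$ and a convex $C^2$ function $\Theta$ with $\Theta=0$ on $(-\infty,M]$ and $\Theta'=1$ on $[M+1,\infty)$. Write $V_k:=V(x_k)$. Let $S$ be the compact set of points within distance $d\sqrt n$ of $\{V\le M+1\}$.

If $x_k\notin S$, then $\Theta$ is affine between $V_k$ and $V_{k+1}$. If $x_k\in S$, local Lipschitz continuity of $V$ and $J$ gives $|V_{k+1}-V_k|\le C|\sigma_k|\le C(a_k+|\varepsilon_k|)$. In both cases,

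$$\Theta(V_{k+1})\le\Theta(V_k)+\Theta'(V_k)(V_{k+1}-V_k)+C(a_k^2+\varepsilon_k^2).$$

Now $0\le\Theta'\le1$, $\Theta'(V_k)=0$ for $\|x_k\|\le R$, and $V_k\le\Theta(V_k)+M+1$. Hence (ii) gives, for $k\ge K$,

$$\mathbb E_k\Theta(V_{k+1})\le(1+C\varepsilon_k^2)\Theta(V_k)+C(a_k^2+\varepsilon_k^2)+\beta_k.$$

By Lemma 4 in Appendix A, $\Theta(V_k)$ has a finite limit w.p.1. Coercivity of $V$ proves (iii). □

**Example 2.** The function in Example 1 satisfies (B2) with $V=\|x-\mathbf 1\|^2$ for every $L>0$. So, under (A1)–(A3), the iterates converge to $\mathbf 1$ w.p.1 for every $x_0$ and every $d$. The same is true for $J=\exp(\exp V)$. □

**Remark.** If $L$ is unknown, replace $d$ by deterministic limits $d_k\to0$ such that $(a_k+|\varepsilon_k|)/d_k\to0$ w.p.1. Theorem 1 then holds for every finite $L$. Indeed, (ii) and (iii) use $d$ only as an eventual upper bound on the saturation level, and Appendix A needs only that the saturation is eventually inactive on bounded sets.

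### 3.2 Unstable Solutions for Large $ndL$

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. If $n\ge2$ and $ndL\ge C_*$, then there is a coercive $C^\infty$ function $J$ on $\mathbf R^n$ such that:*

*(a) The origin is the only stationary point, $\|\nabla J\|$ is coercive, and $\|\nabla^2J\|\le L\|\nabla J\|$ outside a ball.*

*(b) Suppose that $v_k=0$, that (A1) and (A2) hold, and that $k^{-1}\log a_k\to0$. Then, for every $p<1$, there is an $x_0$ from which (1) satisfies $\mathbb P(\|x_k\|\to\infty)\ge p$.*

Thus every hypothesis of Theorem 1 other than (2) holds. The last condition on $a_k$ is satisfied by all power-law gains.

The function has a narrow channel that descends to the origin. Outside the channel it is a rising sawtooth, which saturated steps climb. The perturbations tend to keep the iterates at a distance of order $nd$ or more from the axis, so they rarely enter the channel. Rectification of noise by a sawtooth is a familiar idea from Brownian ratchets [16].

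**Proof:** Replacing $x,a_k,c_k,L$ by $x/d,a_k/d^2,c_k/d,dL$, we may assume $d=1$. We write $x=(s,y)\in\mathbf R\times\mathbf R^m$ and $r=(r^1,\bar r)$, where $m:=n-1$. We (i) construct a family of functions, (ii) identify the saturated steps, and prove divergence for (iii) $m\ge10^9$ and (iv) $m<10^9$.

*(i) The functions.* Fix an even, convex, smooth $w$ with $w(t)=|t|$ for $|t|\ge1$, which is a nonconstant quadratic near $0$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For a smooth periodic $P\ge0$ and $\lambda>0$, define

$$V(s,y):=\tfrac18w(s)+w(\|y\|)+\chi(\|y\|)P(s),\qquad J(x):=\exp V(x/\lambda). \tag{8}$$

Then $V\ge|s|/8+\|y\|$. The radial derivative of $V$ in $y$ is positive for $y\ne0$, and is at least $1$ for $\|y\|\ge1$. For $\|y\|\le1$ we have $\partial_sV=w'(s)/8$. So the origin is the only stationary point, and

$$\|\nabla V(s,y)\|\ge1/8\quad\text{if }\max(|s|,\|y\|)\ge1. \tag{9}$$

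Both $\|\nabla V\|$ and $\|\nabla^2V\|$ are bounded by a constant $B$ that depends on $P$ but not on the dimension. To see this, put $\rho=\|y\|$. The Hessian consists of the $2\times2$ Hessian in $(s,\rho)$ and the bounded eigenvalue $\partial_\rho V/\rho$ in the other directions.

Since $\nabla J=J\nabla V/\lambda$ and $\nabla^2J=J(\nabla^2V+\nabla V\nabla V^\top)/\lambda^2$, it follows that $\|\nabla J\|$ is coercive and that, outside a ball,

$$\|\nabla^2J\|\le(9B/\lambda)\|\nabla J\|. \tag{10}$$

*(ii) Saturated steps.* Put $\nu(x):=(\nabla V)(x/\lambda)$. Choose $K$ so that $c_k\le\min\{1,\lambda/(32Bn)\}$ for $k\ge K$. Call an index $k\ge K$ *good* if

$$s_k\ge\lambda\quad\text{and}\quad a_k\exp\frac{s_k-1}{8\lambda}\ge32\lambda.$$

This event belongs to $\mathcal F_k$. The number $D_k(r)$ is the average of $J(x_k+tr)\,\nu(x_k+tr)^\top r/\lambda$ over $|t|\le c_k$. On this interval, $J\ge\exp((s_k-1)/(8\lambda))$, and $\nu^\top r$ differs from $\nu(x_k)^\top r$ by at most $1/32$. Hence, at a good index,

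$$|\nu(x_k)^\top r_k|\ge1/16\quad\Longrightarrow\quad\sigma_k=\operatorname{sgn}(\nu(x_k)^\top r_k). \tag{11}$$

Put $F:=1/8+P'$. If also $\|y_k\|\ge2\lambda$, then $\nu(x_k)=(F(s_k/\lambda),\,y_k/\|y_k\|)$. With $X_k:=r_k^1\,y_k^\top\bar r_k/\|y_k\|$, (11) gives

$$F(s_k/\lambda)+X_k\le-1/16\quad\Longrightarrow\quad\sigma_k=-r_k^1\ \text{ and }\ s_{k+1}=s_k+1. \tag{12}$$

Given $\mathcal F_k$, the variable $X_k$ is a weighted sum of independent signs with variance one. Every such sum $X$ is symmetric and satisfies

$$\mathbb Ee^{tX}\le e^{t^2/2},\qquad \mathbb P(X\ge t)\le e^{-t^2/2}\ \ (t\ge0),\qquad \mathbb P(|X|\ge\tfrac12)\ge\tfrac3{16}. \tag{13}$$

The last bound is the Paley–Zygmund inequality with $\mathbb EX^4\le3$.

*(iii) Large dimensions.* Let $\lambda:=10^{-9}m\ge1$ and $\ell:=6408$. Take a smooth $\ell$-periodic function $b$ with $0\le b\le1$, $b=1$ on $[0,3]$, and integral $4$ over a period. Set

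$$F:=\tfrac14-\tfrac{801}4\,b.$$

Its mean is $1/8$, so $F=1/8+P'$ for a periodic $P\ge0$ independent of $n$. Moreover, $F\le1/4$ everywhere and $F=-200$ on $[0,3]+\ell\mathbf Z$.

Let $Q$ be the Lipschitz $\ell$-periodic function with minimum $0$ such that $Q'=3-3\ell$ on $(1,2)+\ell\mathbf Z$ and $Q'=3$ almost everywhere else. Define

$$h(s):=\int_0^se^{\lambda Q(t/\lambda)}\,dt,\qquad H:=e^{3\ell\lambda}.$$

Then $1\le h'\le H$. We claim that, at a good index with $\|y_k\|\ge2\lambda$,

$$\mathbb E_kh(s_{k+1})-h(s_k)\ge1/2. \tag{14}$$

Put $h_+:=h(s_k+1)-h(s_k)$ and $h_-:=h(s_k)-h(s_k-1)$, both at least $1$. Let $q$ be the conditional probability that $s_{k+1}=s_k+1$. Since $s_{k+1}\ge s_k-1$ always, the left side of (14) is at least $qh_+-(1-q)h_-$. There are two cases.

- If $s_k/\lambda\notin[0,3]+\ell\mathbf Z$, then $h_+=e^3h_-$ because $\lambda\ge1$. By (12), $X_k\le-1/2$ forces a forward step, so $q\ge3/32$. The claim follows from $3e^3/32-1>1/2$.
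- Otherwise, $h_-\le e^{3\ell}h_+=e^{19224}h_+$. By (12) and (13), $1-q\le e^{-199^2/2}<e^{-19800}$. The claim follows again.

Next we control the channel $\|y\|<2\lambda$. Put $g(y):=\exp(-\|y\|^2/m)$. We claim that, at every good index,

$$\mathbb E_kg(y_{k+1})\le\tfrac{19}{20}g(y_k)+e^{-m/40000}. \tag{15}$$

If $\|y_k\|>m/100$, then $\|y_{k+1}\|\ge m/100-\sqrt m\ge m/200$, which gives (15). Otherwise, $2|y_k^\top\bar r_k|/m\le|X|/50$ for a sum $X$ as in (13). Expanding $\|y_k-\sigma_k\bar r_k\|^2$, we obtain

$$\frac{g(y_{k+1})}{g(y_k)}\le e^{|X|/50-\sigma_k^2}\le e^{|X|/50}-(1-e^{-1})\,1_{\{|\sigma_k|=1\}}.$$

By $e^t\le1+te^t$, the Cauchy–Schwarz inequality, and (13),

$$\mathbb Ee^{|X|/50}\le1+\tfrac1{50}\big(2e^{1/1250}\big)^{1/2}<1.03.$$

By (9), (11), and (13), $|\sigma_k|=1$ with conditional probability at least $3/16$. Since $1.03-\frac3{16}(1-e^{-1})<\frac{19}{20}$, (15) follows.

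Now combine the two functions:

$$Z_k:=h(s_k)-Ag(y_k),\qquad A:=40He^{4\lambda^2/m}.$$

We have $\log A\le\log40+2\cdot10^{-5}m$, so $Ae^{-m/40000}\le1/4$. If $\|y_k\|<2\lambda$, then $Ag(y_k)/20\ge2H$, whereas $h$ decreases by at most $H$ in one step. If $\|y_k\|\ge2\lambda$, we use (14). In either case, (15) gives, at every good index,

$$\mathbb E_kZ_{k+1}-Z_k\ge1/4. \tag{16}$$

The martingale $M_k:=\sum_{j=K}^{k-1}(Z_{j+1}-\mathbb E_jZ_{j+1})$ has increments bounded by $2(H+A)$, whatever $x_0$ is. By Azuma's inequality and a union bound, there is a number $t_0$ independent of $x_0$ such that, with probability at least $p$,

$$M_k\ge-(k-K)/8-t_0\quad\text{for all }k\ge K.$$

Consider this event with $x_0=(N,0)$ and $N>K+A+t_0$. Then $h(s_K)\ge N-K$. If the indices $K,\dots,k-1$ are good, (16) gives

$$h(s_k)\ge Z_k\ge N-K-A-t_0+(k-K)/8>0,$$

and hence

$$s_k\ge\frac{N-K-A-t_0+(k-K)/8}{H}. \tag{17}$$

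The gain assumption implies $\inf_ka_ke^{\eta k}>0$ for every $\eta>0$. So, for $N$ large enough independently of $k$, (17) implies that $k$ is good. By induction all $k\ge K$ are good, and $s_k\to\infty$.

*(iv) The remaining dimensions.* Take $\lambda:=1/4$, $P(s):=n(1-\sin(\pi s/2))$, and $x_0:=(N,\frac12,0,\dots,0)$ with $N$ a large integer.

Consider the finitely many differences $J(x+c_kr)-J(x-c_kr)$ with $k<K$, $r\in\{-1,1\}^n$, and $x\in x_0+\{-K,\dots,K\}^n$. For large $N$, each is $e^{N/2}$ times a number independent of $N$, so each either vanishes or causes saturation. Hence $x_K\in x_0+\mathbf Z^n$.

On this lattice, $\|y\|\ge2\lambda$ and $F(s/\lambda)=1/8-n\pi/2$. Since $|X_k|\le\sqrt{n-1}$, (12) shows that every good step stays on the lattice and increases $s$ by one. For large $N$, induction shows that $s_k\ge N-2K+k$ and that $k$ is good for all $k\ge K$. So $s_k\to\infty$ surely.

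Finally, by (10), (a) holds whenever $nL\ge9Bn/\lambda$. In (iii), the right side is at most $18\cdot10^9B$ with an absolute $B$. Case (iv) involves finitely many $n$. Let $C_*$ be the maximum of these finitely many numbers. □

The constant $C_*$ obtained here is very large. Theorems 1 and 2 determine the order of the threshold in $n$ and $L$, but not its numerical value.

### 3.3 Convex Objective Functions with Arbitrary $d$

For convex functions, (2) can be avoided by moving the measurement points. Let $u_k$ be uniform on the boundary of $\mathbf B:=\{y:\|y\|_1\le n\}$, and consider

$$x_{k+1}=x_k-\operatorname{sat}\big(a_kD_k(u_k)+\varepsilon_k\big)r_k,\qquad r_k:=\operatorname{sgn}(u_k). \tag{18}$$

The direction $r_k$ is still Bernoulli. Here $\mathcal F_k$ is generated by $u_0,\dots,u_{k-1},v_0,\dots,v_k$, and $u_k$ is assumed independent of $\mathcal F_k$.

Without saturation, this is the $\ell_1$-randomized estimator of Akhavan, Chzhen, Pontil, and Tsybakov [17], who treat Lipschitz functions and bound the variance by a Poincaré inequality. The bound below uses only the growth of $J$ on a fixed cube about a minimizer. Bounds based on such local growth are known for the normalized subgradient method [18].

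**Theorem 3.** *Let $J:\mathbf R^n\to\mathbf R$ be convex with a minimizer $z$. Let $d>0$ and $x_0$ be arbitrary, and let the gains be positive and deterministic with $\bar c:=\sup c_k<\infty$. Choose $\Lambda$ such that $J(z+h)-J(z)\le\Lambda\|h\|_\infty$ for $\|h\|_\infty\le n(2d+\bar c)$. Then (18) satisfies, for every $N$,*

$$\sum_{k<N}\mathbb E\min\{d^2,\,2a_k(J(x_k)-J(z))\}\le\|x_0-z\|^2+\sum_{k<N}\mathbb E\beta_k, \tag{19}$$

*where $\beta_k:=2n\Lambda a_kc_k+4n^3\Lambda^2a_k^2+3n\varepsilon_k^2$. If also (A1), (A3), and $\sum a_kc_k<\infty$ hold, then $x_k$ converges to a minimizer w.p.1.*

**Proof:** Such a $\Lambda$ exists because $J$ is locally Lipschitz. Let $u$ be uniform on $\partial\mathbf B$, let $r:=\operatorname{sgn}(u)$, and let $Y$ be uniform in $\mathbf B$. The proof rests on two facts.

(i) Let $f$ be odd and Lipschitz on $\mathbf B$, let $\tau\ge0$, and put $A:=\mathbb E(\|\nabla f(Y)\|_1-\tau)_+$. Then

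$$\mathbb E[f(u)r]=\mathbb E\nabla f(Y),\qquad \mathbb E(|f(u)|-n\tau)_+\le A,\qquad \mathbb E(|f(Y)|-n\tau)_+\le nA.$$

(ii) With $\Delta_k:=J(x_k)-J(z)$,

$$\mathbb E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\min\{d^2,2a_k\Delta_k\}+\beta_k.$$

*(i)* Let $I_iF(y)$ be the integral of a function $F$ over the chord of $\mathbf B$ through $y$ parallel to the $i$-th axis. Deleting the $i$-th element of $u$ gives a uniform point in the projection of $\mathbf B$, and the mean chord length is $2\mathbb E|u_i|=2$. Every chord has length at most $2n$. So Fubini's theorem gives

$$\mathbb EI_iF(u)=2\,\mathbb EF(Y),\qquad \mathbb EI_i|F|(Y)\le2n\,\mathbb E|F(Y)|. \tag{20}$$

Given its other elements, $u$ is either end of its chord with probability $1/2$. Thus $\mathbb E[f(u)r_i]=\frac12\mathbb EI_i(\partial_if)(u)=\mathbb E\partial_if(Y)$. This is the identity used in [17].

Join $y$ to $-y$ by reversing the signs of its elements in turn, and let $y^{(i)}$ be the start of the $i$-th segment. The path has length at most $2n$. With $F_i:=(|\partial_if|-\tau)_+$, we have almost surely, for $y=u$ and for $y=Y$,

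$$2|f(y)|\le2n\tau+\sum_iI_iF_i(y^{(i)}).$$

Each $y^{(i)}$ has the law of $y$, and $\sum_iF_i\le(\|\nabla f\|_1-\tau)_+$. So (20) gives both inequalities.

*(ii)* Condition on $\mathcal F_k$ and drop the index. Define $G$ as in Theorem 1. Fact (i) of that proof remains true with $G(u)$ in place of $G(r)$, by the same symmetry. We apply the present fact (i) with $f=G$ and $\tau=a\Lambda$.

For almost every $y\in\mathbf B$, the gradients $p_\pm:=\nabla J(x\pm cy)$ exist and $\nabla D(y)=(p_++p_-)/2$. For $\rho\in\{0,2nd\}$, put $h:=\rho\operatorname{sgn}(\nabla D(y))$. Convexity gives

$$J(z+h\pm cy)\ge J(x\pm cy)+p_\pm^\top(z+h-x).$$

Averaging these and using $J(x+cy)+J(x-cy)\ge2J(x)$, we obtain

$$(x-z)^\top\nabla D(y)\ge\rho\|\nabla D(y)\|_1+\Delta-\Lambda(\rho+nc).$$

Almost everywhere, $\nabla G=a\vartheta\nabla D$ with $0\le\vartheta\le1$, and $\vartheta=1$ where $|G|<d-|\varepsilon|$. Multiply the last inequality by $a\vartheta$, choose the better $\rho$ at each $y$, and average over $\mathbf B$. With $q:=\mathbb P(|G(Y)|<d-|\varepsilon|)$, this gives

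$$(x-z)^\top\mathbb E[G(u)r]\ge2ndA+qa\Delta-nc\tau.$$

Since $|G|\le d$, we have $G^2\le2n^2\tau^2+2d(|G|-n\tau)_+$, and so $\mathbb EG(u)^2\le2n^2\tau^2+2dA$. Therefore

$$\mathbb E\|x_{k+1}-z\|^2-\|x-z\|^2\le-2ndA-2qa\Delta+2nc\tau+2n^3\tau^2+n\varepsilon^2. \tag{21}$$

Put $t:=n\tau+|\varepsilon|$. The last inequality in (i) gives $nA\ge(1-q)(d-t)$. Since $2d(d-t)\ge d^2-t^2$,

$$2ndA\ge(1-q)d^2-2n^2\tau^2-2\varepsilon^2.$$

Substituting this in (21) and using $(1-q)d^2+2qa\Delta\ge\min\{d^2,2a\Delta\}$ proves (ii).

Summing (ii) gives (19). Under the additional conditions, Lemma 4 shows that w.p.1 $\|x_k-z\|$ converges and $\sum\min\{d^2,2a_k\Delta_k\}<\infty$. Hence the iterates are bounded and $\liminf\Delta_k=0$, so some limit point $z'$ is a minimizer. By using a countable dense set of minimizers, we see that w.p.1 $\|x_k-z\|$ converges for all minimizers $z$ simultaneously. Taking $z=z'$ gives $x_k\to z'$. □

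## 4 Application to System Identification with Unknown Nonlinearity

The conditions of Theorem 1 can sometimes be checked without a formula for $J$. Consider the Wiener system

$$y(t)=f\big(b^\top\phi(t)\big),\qquad t=0,\dots,N,$$

where $\phi(t)\in\mathbf R^n$ collects past inputs and $b\in\mathbf R^n$ is to be identified. Suppose that the vectors $\phi(t)$ span $\mathbf R^n$ and that $f$ is a polynomial with $f'>0$. Its degree $q$ and its coefficients are unknown, and it is available only through a simulator. Given exact output data, let

$$J(x):=\sum_{t=0}^N\big(y(t)-f(x^\top\phi(t))\big)^2.$$

The leading form of $J$ is a positive multiple of $\sum_t(x^\top\phi(t))^{2q}$, which is positive for $x\ne0$. By Euler's identity, $\|\nabla J(x)\|\ge\|x\|^{2q-1}/C$ for large $\|x\|$, while $\|\nabla^2J(x)\|\le C\|x\|^{2q-2}$. Thus (B1) holds for every $L>0$.

Moreover, with $z_t:=x^\top\phi(t)$ and $z_t^*:=b^\top\phi(t)$,

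$$(x-b)^\top\nabla J(x)=2\sum_tf'(z_t)\big(f(z_t)-f(z_t^*)\big)(z_t-z_t^*)>0\qquad(x\ne b).$$

So $b$ is the only stationary point, although $J$ need not be convex. Under (A1)–(A3), algorithm (1) therefore converges to $b$ w.p.1, for every initial point and every $d>0$.

## 5 Conclusion

For the classes (B1) and (B2), the trajectory assumptions in the convergence theorem of [3] are unnecessary when $d\le1/(nL)$. For $n\ge2$, this range cannot be enlarged by more than an absolute factor. With $\ell_1$-randomized measurements and $\sum a_kc_k<\infty$, convex functions with a minimizer need no restriction on $d$. The best constant in the threshold remains open, as does the threshold for the unchanged algorithm on convex functions.

## Appendix A: Convergence of Bounded Solutions

We use two published results.

**Lemma 4** (Robbins and Siegmund [19]). *Let $Z_k,\alpha_k,\beta_k,\gamma_k$ be nonnegative and adapted, with $\mathbb E_kZ_{k+1}\le(1+\alpha_k)Z_k+\beta_k-\gamma_k$. If $\sum(\alpha_k+\beta_k)<\infty$ w.p.1, then w.p.1 $Z_k$ has a finite limit and $\sum\gamma_k<\infty$.*

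**Lemma 5** ([20, Theorem 3.2], for the gradient flow). *Let $J$ be $C^1$ and bounded below, and let its set of stationary values have empty interior. Suppose that a bounded sequence satisfies*

$$x_{k+1}=x_k-a_k(\nabla J(x_k)+b_k)-\zeta_k, \tag{22}$$

*where $a_k>0$, $\sum a_k=\infty$, $\sum a_k^2<\infty$, $b_k\to0$, and $\sum\zeta_k$ converges. Then $J(x_k)$ converges and every limit point is stationary.*

For (1), under (A1)–(A3) and with $J\in C^1$, define

$$b_k:=\mathbb E_k[D_k(r_k)r_k]-\nabla J(x_k),\qquad \zeta_k:=a_k\big(D_k(r_k)r_k-\mathbb E_k[D_k(r_k)r_k]\big)+\varepsilon_kr_k.$$

Fix an integer $R$ and consider only the indices with $\|x_k\|\le R$. The following statements hold w.p.1.

1. The numbers $D_k(r_k)$ are bounded and $\varepsilon_k\to0$. So the saturation is eventually inactive, and (22) holds.
2. We have $b_k\to0$, by $\mathbb E_k[r_kr_k^\top]=I$ and uniform continuity of $\nabla J$ on compact sets.
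3. The sum of the $\zeta_k$ converges. Indeed, the terms with $|\varepsilon_k|\le1$ are bounded martingale differences with summable conditional variances $O(a_k^2+\varepsilon_k^2)$, and there are only finitely many other terms.

Taking all integers $R$ and applying Lemma 5 to a tail of the sequence completes the proof of Theorem 1.

The same statements recover the conclusion of [3] for any $d$, with (C1) replaced by local Lipschitz continuity of $\nabla J$ and without (C2). This last step is the classical argument of Kushner and Clark [21].

**Proposition 6.** *If $\nabla J$ is locally Lipschitz and (A1)–(A3), (C3), and (C4) hold, then (1) satisfies $x_k\to x^*$ w.p.1.*

**Proof:** Let $\xi(t,x)$ be the gradient flow and $t_k:=\sum_{j<k}a_j$. Given $\eta>0$, choose a closed ball $U$ about $x^*$, of radius $\rho$, inside the domain of attraction and such that trajectories from $U$ stay within $\eta$ of $x^*$. Let $S$ be the union of $U$ and the compact set in (C4).

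Attraction is uniform on $S$. So there is $T\ge1$ with $\|\xi(t,x)-x^*\|\le\rho/2$ for $x\in S$ and $t\ge T$, and all trajectories from $S$ lie in some ball $\{\|x\|\le R-1\}$. Statements 1–3 and Gronwall's inequality, applied up to the first exit from $\{\|x\|\le R\}$, give

$$\max_{j:\ 0\le t_j-t_k\le T+1}\|x_j-\xi(t_j-t_k,x_k)\|\to0$$

as $k\to\infty$ with $x_k\in S$. Thus every sufficiently late visit to $S$ is followed by a visit to $U$ after an elapsed time in $[T,T+1]$. Repeating the argument from that visit shows that the iterates eventually stay within $2\eta$ of $x^*$. □
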